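# Worst-case error accumulation in min-min problems with a one-dimensional inner variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested schemes for $\min_x\min_y F(x,y)$ solve the inner problem to accuracy $\delta$ and pass the gradient $\nabla_xF(x,\tilde y)$ to an outer method. The known analysis keeps the accelerated rate only when $\delta=O(\varepsilon/\sqrt\kappa)$, where $\varepsilon$ is the target accuracy and $\kappa$ is the outer condition number. We ask whether this requirement can be relaxed when the inner dimension $n$ is small.

We show that it cannot, even for $n=1$, in the following model: the outer dimension is large, the inner solver may return any $\delta$-solution, and outer gradients are available only at the points it returns. Let $\delta\le\varepsilon$ and $\rho=\sqrt\kappa\,\delta/\varepsilon\ge1$. Then every outer method, deterministic or randomized, needs at least
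$$2^{-17}\,\frac{\kappa\delta}{\varepsilon}\,\exp\Big(-9\sqrt{(\ln\rho)/n}\Big)-1$$
gradients. The hard objectives are smooth and jointly strongly convex, and their inner condition number is at most 2. The bound holds even if each query also reveals the whole function $F(x,\cdot)$.

The bound matches the term $\kappa\delta/\varepsilon$ in the complexity of the intermediate gradient method up to a factor $\rho^{o(1)}$ for every $n\ge1$, and up to a constant for $n\ge\ln\rho$.

**Keywords:** min-min problems, mixed oracle, inexact oracle, error accumulation, lower bounds.

## Introduction

Lower bounds for general classes of convex problems can often be beaten on problems with additional structure. To know whether a particular structure helps, one needs lower bounds that respect it. We study this question for the min-min problem
$$\min_{x\in Q_x}\Big\{f(x):=\min_{y\in Q_y}F(x,y)\Big\},\tag{1}$$
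where $Q_x\subset\mathbb R^m$, $Q_y\subseteq\mathbb R^n$, and $F$ is jointly convex and smooth.

Gasnikov et al. [3] observed that an approximate solution of the inner problem gives a $(\delta,L)$-oracle for $f$ in the sense of Devolder, Glineur and Nesterov [6]. Gladin et al. [4, 5] developed mixed oracle schemes, which treat the two blocks by different methods. Ostroukhov [1] considered the case $m\gg n$, with a tensor method inside and the restarted fast gradient method outside. His estimate for the outer method applies only when $\varepsilon$ exceeds a multiple of $\sqrt\kappa\,\delta$, because the inner errors accumulate. He closes by suggesting a way to avoid accumulation and by pointing out the lack of lower bounds for (1).

For arbitrary $(\delta,L)$-oracles, accumulation is unavoidable in accelerated methods [6, 7], and intermediate gradient methods [8] trade it against speed. The proof of necessity treats the subgradient oracle of a nonsmooth function $h$ as an inexact oracle. The obvious way to put that example in the form (1) is $F(x,y)=h(y)+\frac L2\|x-y\|^2$. This objective is nonsmooth and has $n=m$, so it says nothing about the setting of [1].

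There are reasons to hope for better rates in that setting. Some kinds of gradient error do not accumulate [9]. The low-dimensional structure is also a strong restriction: for $n=1$, all gradients that can be returned at a given $x$ lie on one Lipschitz curve. The more recent methods of Kovalev, Gasnikov and Malinovsky [10] and, for saddle-point problems, of Fomin and Gasnikov [11] improve on nested schemes. However, they control the point $y$ at which $\nabla_xF$ is computed, so they do not settle what can be done with an inner solver known only through its accuracy.

We prove that, for such a solver and large $m$, a single inner variable already forces almost all the accumulation possible for a general inexact oracle (Theorem 2 and Corollary 1). The outer method may know $f(x)$ and the exact inner minimizer at each query. Only the gradient is taken at the inexact point. As far as we know, no earlier lower bound on error accumulation covers a smooth min-min problem of bounded inner dimension. The result concerns the worst admissible solver, and Remark 3 describes an additional stopping rule that escapes it.

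We use two standard tools: smoothing a maximum of shifted affine functions [2, 12], and hiding its directions by a random rotation [13]. The new ingredient is Proposition 1. It gives a long sequence of affine functions covered by very few classes, such that at every reachable point some nearly maximal class hides all its unexplored members. Its indexing by digits resembles Fenwick trees [14] and the tree constructions in swap regret lower bounds [15, 16].

The next section fixes the model. We then describe the outer method that serves as a benchmark. After that we construct the hard problem, prove the lower bound and compare it with [1]. The last section lists what remains open.

## Notation and definitions

The norm $\|\cdot\|$ is Euclidean. The set $Q_x$ is the ball of radius $R$ centered at the origin, and $Q_y$ is closed and convex. We write $f^*$ for the optimal value of (1) and $(x^*,y^*)$ for its solution, and we put
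$$\kappa=L/\mu_x,\qquad \rho=\sqrt\kappa\,\delta/\varepsilon .$$

**Definition 1.** The class $\mathcal F$ consists of the functions $F:\mathbb R^m\times\mathbb R^n\to\mathbb R$ such that $\nabla F$ is $L$-Lipschitz and $F-\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ is convex.

For $F\in\mathcal F$ the function $f$ is $\mu_x$-strongly convex. In [1] strong convexity is assumed in each block separately. That assumption is weaker, so a lower bound for $\mathcal F$ also holds under it.

To measure the accuracy of an inner point $\tilde y$, let
$$\Gamma(x,\tilde y;y)=\langle\nabla_yF(x,\tilde y),\tilde y-y\rangle-\frac{\mu_y}2\|\tilde y-y\|^2 .$$

**Definition 2.** A point $\tilde y\in Q_y$ is a *$\delta$-solution* at $x$ if $\Gamma(x,\tilde y;y)\le\delta$ for all $y\in Q_y$. A *$\delta$-solver* is a Borel map that assigns a $\delta$-solution $\tilde y(x)$ to each $x\in Q_x$.

For $Q_y=\mathbb R^n$ the condition reads $\|\nabla_yF(x,\tilde y)\|^2\le2\mu_y\delta$. In general it follows from the condition used in [1, 3],
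$$\max_{y\in Q_y}\langle\nabla_yF(x,\tilde y),\tilde y-y\rangle\le\delta.\tag{2}$$
By Definition 1, for all $x'$ and $y$,
$$F(x',y)\ge F(x,\tilde y)+\langle\nabla_xF(x,\tilde y),x'-x\rangle+\frac{\mu_x}2\|x'-x\|^2-\Gamma(x,\tilde y;y).\tag{3}$$
Hence a $\delta$-solution satisfies $F(x,\tilde y)-f(x)\le\delta$. Also, the pair $(F(x,\tilde y)-\delta,\nabla_xF(x,\tilde y))$ is a $(\delta,L,\mu_x)$-oracle for $f$ in the sense of [7].

**Definition 3.** An *outer method with $N$ queries* chooses points $x^0,\dots,x^{N-1}\in Q_x$ one at a time and then outputs $x^N\in Q_x$. The answer to a query $x$ is
$$\tilde y(x),\qquad\nabla_xF(x,\tilde y(x)),\qquad\text{the function }y\mapsto F(x,y).$$
Each $x^i$ is a Borel function of a random seed and of the earlier answers, defined for all sequences of answers.

The third part of the answer contains $f(x)$, the exact inner minimizer, and all derivatives in $y$ that a tensor method could request at this $x$.

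## Algorithms used

### Intermediate gradient method on a simple set

The upper bound below is essentially that of [8] combined with restarts. We write the method in the form of similar triangles [17]. We include the short proof because it shows which part of the inner error accumulates.

**Algorithm 1.** The input is $(x_0,y_0)\in Q_x\times Q_y$, a number $\beta\in(0,1]$ and an integer $K\ge1$. Put $u_0=x_0$. For $k=0,\dots,K-1$:

1. Set $\hat x_k=(1-\beta)x_k+\beta u_k$ and obtain a $\delta$-solution $y_{k+1}$ at $\hat x_k$.
2. Let $u_{k+1}$ be the projection of $u_k-\frac1{L\beta}\nabla_xF(\hat x_k,y_{k+1})$ onto $Q_x$.
3. Set $x_{k+1}=(1-\beta)x_k+\beta u_{k+1}$.

Return the average of the pairs $(x_k,y_k)$, $k=1,\dots,K$.

**Theorem 1.** *Let $F\in\mathcal F$, $\mu_xR^2\ge4\varepsilon$ and $\delta\le\varepsilon/8$. Suppose that $\Gamma(\hat x_k,y_{k+1};y_k)\le\delta'$ at every step, for a known $\delta'\in[0,\delta]$. (This always holds with $\delta'=\delta$.) Then Algorithm 1 with restarts finds a pair with $F(x,y)-f^*\le\varepsilon$ after*
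$$O\Big(\sqrt\kappa\,\ln\frac{\mu_xR^2}{\varepsilon}+\frac{\kappa\delta'}{\varepsilon}\Big)$$
*queries.*

*Proof.* Let $l_k$ be the linearization of $F(\cdot,y_{k+1})$ at $\hat x_k$. Put $\phi_k=F(x_k,y_k)-f^*\ge0$ and $d_k=\|u_k-x^*\|$. Smoothness and the optimality condition for the projection give
$$F(x_{k+1},y_{k+1})\le l_k(x_{k+1})+\tfrac{L\beta^2}2\|u_{k+1}-u_k\|^2\le(1-\beta)l_k(x_k)+\beta l_k(x^*)+\tfrac{L\beta^2}2(d_k^2-d_{k+1}^2).$$
By (3), $l_k(x_k)\le F(x_k,y_k)+\delta'$ and $l_k(x^*)\le f^*+\delta$. Therefore
$$\phi_{k+1}\le(1-\beta)(\phi_k+\delta')+\beta\delta+\tfrac{L\beta^2}2(d_k^2-d_{k+1}^2).\tag{4}$$
In particular, one step with $\beta=1$ from $x_0=0$ gives an error of at most $\delta+LR^2/2\le LR^2$.

Now suppose that $\phi_0\le\Delta$, where $\varepsilon<\Delta\le LR^2$. Then $d_0^2\le D^2:=\min\{4R^2,2\Delta/\mu_x\}$. Summing (4) and using convexity, we bound the error of the output by
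$$\frac{\Delta}{\beta K}+\frac{L\beta D^2}{2K}+\frac{\delta'}\beta+\delta .$$
Take $\beta=\max\{\sqrt{\Delta/(LD^2)},\,8\delta'/\Delta\}\le1$ and $K=\lceil6L\beta D^2/\Delta\rceil$. The first two terms sum to at most $\Delta/4$, and so do the last two. Thus the error is halved, at a cost
$$K\le7\sqrt{LD^2/\Delta}+96\kappa\delta'/\Delta .$$
Sum this over $\Delta=2^{-s}LR^2>\varepsilon$. The second terms contribute $O(\kappa\delta'/\varepsilon)$. The first terms with $\Delta\ge\mu_xR^2$ are bounded by a geometric series with sum $O(\sqrt\kappa)$. Each of the remaining $O(\ln(\mu_xR^2/\varepsilon))$ first terms is $O(\sqrt\kappa)$. ∎

## Obtained results

Throughout this section we assume the following.

1. $n\ge1$ and $0<\mu_x,\mu_y\le L/2$.
2. $0<\delta\le\varepsilon$ and $\rho\ge1$.
3. $R\ge2\sqrt{\varepsilon/\mu_x}$.
4. $Q_y$ contains the ball of radius $\frac12\sqrt{\delta/\mu_y}$ centered at the origin. It may be compact or equal to $\mathbb R^n$.

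The classical hard function is a smoothed version of $\max_j(-\xi_j-j\sigma)$. The shifts ensure that a gradient reveals only one new coordinate. They also limit the number of useful coordinates to about $\varepsilon/\sigma$.

We will shift much more rarely. The affine pieces will be grouped into classes, and the inner point will select one class, so that shifts are needed only within a class. The classes must correspond to well separated points of a small ball in $\mathbb R^n$. For small $n$ we can therefore afford very few of them.

### A family of affine functions

Fix integers $b\ge2$, $H\ge0$, $T\ge1$ and a number $\sigma>0$. Let $[j]_k=b^k\lfloor j/b^k\rfloor$ be the number $j$ with its last $k$ digits in base $b$ set to zero. For $\xi=(\xi_0,\dots,\xi_{T-1})$ and $0\le j<T$ define
$$\ell_j(\xi)=-\xi_j+\sum_{k=1}^H2^{-k}\xi_{[j]_k}-(H+1)\sigma\Big\lfloor\frac j{b^{H+1}}\Big\rfloor .$$
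The function $\ell_j$ depends only on $\xi_0,\dots,\xi_j$. With $\mathbf 1$ denoting the vector of ones, we have
$$|\ell_j(\xi)-\ell_j(\xi')|\le2\|\xi-\xi'\|_\infty,\qquad\ell_j(\alpha\mathbf 1)\le-2^{-H}\alpha .\tag{5}$$

A *class* is a pair $a=(k,d)$ with $0\le k\le H$ and $0\le d<b$. Its set of indices is
$$J_a=\{0\le j<T:\ j\equiv d\,b^k\pmod{b^{k+1}}\}.$$
There are $q=(H+1)b$ classes. They may overlap, and those with $k=0$ already cover all indices.

**Proposition 1.** *Let $0\le t<T$, and let $\xi_j=0$ for all $j\ge t$. Then there are a class $a$ and an index $i\in J_a$ with $i\le t$ such that*

*(i) $\ell_j(\xi)\le\ell_i(\xi)-\sigma$ for all $j\in J_a$ with $j>t$;*

*(ii) $\ell_j(\xi)\le\ell_i(\xi)+(H+1)^2\sigma$ for all $j$.*

*Moreover,*
$$\max_j\ell_j(\xi)\ge-(H+1)\sigma T/b^{H+1}.\tag{6}$$

*Proof.* We omit the argument $\xi$. Put $c=(H+1)\sigma\lfloor t/b^{H+1}\rfloor$ and
$$A_h=\ell_{[t]_h},\qquad S_h=\sum_{k=h+1}^H2^{-k}\xi_{[t]_k}-c\qquad(0\le h\le H).$$
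Also put $S_{H+1}=-c-(H+1)\sigma$.

Since $\xi_t=0$ and $[[t]_h]_k=[t]_{\max\{h,k\}}$, we have
$$A_0=S_0,\qquad A_h=S_h-2^{-h}\xi_{[t]_h}=2S_h-S_{h-1}\quad(1\le h\le H).\tag{7}$$
So $S_h=(S_{h-1}+A_h)/2$, and $S_H=-c$ is a convex combination of $A_0,\dots,A_H$. This proves (6).

For $j>t$, let $h(j)$ be the largest $h\le H+1$ with $[j]_h>t$. If $k\le h(j)$, then $\xi_{[j]_k}=0$. If $h(j)<k\le H+1$, then $[j]_k\le t<j$, so $[j]_k=[t]_k$. Hence $\ell_j=S_{h(j)}$ when $h(j)\le H$. When $h(j)=H+1$, the linear part of $\ell_j$ vanishes and $\lfloor j/b^{H+1}\rfloor>\lfloor t/b^{H+1}\rfloor$. In both cases
$$\ell_j\le S_{h(j)}\qquad(j>t).\tag{8}$$

Let $S=\max_{0\le h\le H+1}S_h$. Suppose first that $\max_{j\le t}\ell_j\ge S+\sigma$. Take an index $i\le t$ attaining this maximum and any class containing it. Then (i) and (ii) follow from (8).

Otherwise $\ell_j\le S+\sigma$ for all $j$. Choose $k\in\{0,\dots,H\}$ to maximize
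$$S_h+\sigma h(h+1)/2 .$$
This expression has the same value at $h=H$ and $h=H+1$, so $k$ also maximizes it over $\{0,\dots,H+1\}$. If $k\ge1$, comparison with $h=k-1$ gives $S_{k-1}\le S_k+k\sigma$. By (7),
$$A_k\ge S_k-k\sigma,$$
and this also holds for $k=0$. Comparison with the other values of $h$ now gives
$$S_h\le S_k-(k+1)\sigma\le A_k-\sigma\qquad(h>k),\tag{9}$$
$$S+\sigma\le S_k+\frac{k(k+1)}2\sigma+\sigma\le A_k+\frac{(k+1)(k+2)}2\sigma\le A_k+(H+1)^2\sigma .\tag{10}$$

Take $i=[t]_k$ and the class $a=(k,d)$ that contains $i$. Then $\ell_i=A_k$, and (10) gives (ii). If $j\in J_a$ and $j>t$, then $j\ge i+b^{k+1}$. Consequently $[j]_{k+1}\ge[t]_{k+1}+b^{k+1}>t$, that is, $h(j)>k$. Now (8) and (9) give (i). ∎

### Inner problem

Leave $H$ and $T$ free for now, and set
$$b=\lfloor\rho^{2/(H+1)}\rfloor+1,\qquad r=\frac14\sqrt{\frac\delta{\mu_y}},\qquad\eta=r\,q^{-1/n},$$
$$\sigma=\frac{\mu_y\eta^2}{8(H+1)^2}=\frac{\delta}{128(H+1)^2q^{2/n}},\qquad M=\frac{\sqrt{L\sigma}}8 .\tag{11}$$

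Assign to the classes points $z_a\in\mathbb R^n$ with $\|z_a\|\le r$ and with pairwise distances at least $\eta$. This is possible because a maximal $\eta$-separated subset of the ball of radius $r$ has at least $(r/\eta)^n=q$ elements, by comparison of volumes.

Let $V$ be an $m\times T$ matrix with orthonormal columns $v_0,\dots,v_{T-1}$. Fix an even $C^\infty$ probability density supported in the unit ball of $\mathbb R^n$, and let $\chi$ be its rescaling to the ball of radius $\eta/4$. Define
$$G(x,y)=\max_a\max_{j\in J_a}\Big\{\ell_j(MV^\top x)+\mu_y\langle z_a,y\rangle-\frac{\mu_y}2\|z_a\|^2\Big\},$$
$$E(x,y)=\min_{x',y'}\Big\{G(x',y')+\frac L4\|x-x'\|^2+\frac{\mu_y}2\|y-y'\|^2\Big\},\tag{12}$$
$$F(x,y)=\int E(x,y+w)\chi(w)\,dw+\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2 .$$
At the minimum in (12), $x'-x$ lies in the range of $V$. Hence
$$F(x,y)=\Phi(V^\top x,y)+\frac{\mu_x}2\|x\|^2\tag{13}$$
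for a function $\Phi$ that does not depend on $V$.

**Proposition 2.** *The function $F$ has the following properties.*

*(a) $F\in\mathcal F$, and $\nabla_yF(x,\cdot)$ is $2\mu_y$-Lipschitz.*

*(b) $F(x,\cdot)$ is infinitely differentiable. For $p\ge2$ its $p$-th derivative is Lipschitz with constant*
$$L_{p,y}\le C_{p,n}\,q^{(p-1)/n}\mu_y^{(p+1)/2}\delta^{-(p-1)/2},$$
*where $C_{p,n}$ depends only on $p$ and $n$.*

*(c) Every $\tilde y$ with $\|\tilde y\|\le2r$ is a $\delta$-solution at every $x$. If $Q_y$ is the ball of radius $2r$, then $\tilde y$ also satisfies (2).*

*Proof.* The function $E$ is a Moreau envelope of a convex function. It is therefore convex and differentiable, and $\frac L4\|x\|^2+\frac{\mu_y}2\|y\|^2-E$ is convex. Averaging over translations preserves these properties. Since $\mu_x,\mu_y\le L/2$, we obtain (a).

For (b), put one derivative on $E$ and $p-1$ derivatives on $\chi$. The resulting Lipschitz constant is at most $\mu_y\int\|\nabla^{p-1}\chi\|$. This equals $\mu_y\eta^{1-p}$ times a constant depending on $p$ and $n$.

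For (c), note that $G$ is $\mu_yr$-Lipschitz in $y$, and so are $E$ and its average. Thus $\|\nabla_yF(x,\tilde y)\|\le3\mu_yr$, which gives $\Gamma\le\frac92\mu_yr^2<\delta$. The point $\tilde y$ lies in $Q_y$ by assumption 4. On the ball of radius $2r$, the left side of (2) is at most $12\mu_yr^2<\delta$. ∎

We now define the solver. Let $t(x)$ be the least $t\in\{0,\dots,T\}$ such that
$$M|\langle v_j,x\rangle|\le\sigma/8\qquad\text{for all }j\text{ with }t\le j<T .$$
If $t(x)=T$, put $\tilde y(x)=0$. Otherwise let $\bar\xi$ be the vector $MV^\top x$ with its coordinates $j\ge t(x)$ replaced by zero. Take the lexicographically first pair $(a,i)$ that satisfies Proposition 1 for $\bar\xi$ and $t(x)$, and put
$$\tilde y(x)=2z_a .$$
By Proposition 2(c) this is a $\delta$-solver. It depends on $x$ and $V$ only through $V^\top x$.

**Proposition 3.** *If $t=t(x)<T$, then*
$$\nabla_xF(x,\tilde y(x))-\mu_xx\in\operatorname{span}\{v_0,\dots,v_t\}.$$

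*Proof.* Let $(a,i)$ be the pair chosen by the solver. Let $G_a$ be the maximum of those pieces of $G$ that belong to the class $a$ and have index $j\le t$. Clearly $G_a\le G$. We first show that $G_a=G$ on
$$B=\{(x',y'):\ \|x'-x\|\le\sigma/(8M),\ \|y'-z_a\|\le\eta/4\}.$$

On $B$ we have $\|MV^\top x'-\bar\xi\|_\infty\le\sigma/4$. By (5), each difference $\ell_j-\ell_i$ changes by at most $\sigma$ when $\bar\xi$ is replaced by $MV^\top x'$. By Proposition 1(i), the pieces of class $a$ with $j>t$ then do not exceed the piece $(a,i)$.

Consider another class $a'$. The $y$-term of $a$ exceeds that of $a'$ by
$$\frac{\mu_y}2\|z_a-z_{a'}\|^2+\mu_y\langle z_a-z_{a'},y'-z_a\rangle\ge\frac{\mu_y\eta^2}4=2(H+1)^2\sigma .$$
By Proposition 1(ii), $\ell_j-\ell_i\le(H+1)^2\sigma+\sigma$ at $MV^\top x'$ for every $j$. So no piece of class $a'$ exceeds the piece $(a,i)$ either, and $G=G_a$ on $B$.

Define $E_a\le E$ by (12) with $G_a$ in place of $G$. Take any $(x'',y'')$ with
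$$\|x''-x\|\le\sigma/(16M),\qquad\|y''-2z_a\|\le\eta/4 .$$
The function $G_a$ is the sum of a $2M$-Lipschitz function of $x'$ and an affine function of $y'$ with gradient $\mu_yz_a$. Hence the minimizer that defines $E_a(x'',y'')$ satisfies
$$\|x'-x''\|\le4M/L=\sigma/(16M),\qquad y'=y''-z_a .$$
This minimizer lies in $B$, so $E(x'',y'')=E_a(x'',y'')$.

The support of $\chi$ has radius $\eta/4$. Thus, for $x''$ near $x$, the value $F(x'',2z_a)$ can be computed with $E_a$ in place of $E$. Finally, $E_a$ depends on $x''$ only through $\langle v_j,x''\rangle$ with $j\le t$. ∎

### Outer problem

**Proposition 4.** *Let*
$$T\le\frac{M^2}{4^{H+1}\mu_x\varepsilon},\tag{14}$$
*and put $x^\circ=2\sqrt{\varepsilon/(\mu_xT)}\,\sum_jv_j\in Q_x$. If $t(x)<T$, then $F(x,y)-F(x^\circ,0)>\varepsilon$ for all $y$. In particular, $f(x)-f^*>\varepsilon$.*

*Proof.* By (5) and (14), $\ell_j(MV^\top x^\circ)\le-4\varepsilon$ for all $j$. For $\|w\|\le\eta/4$, the $y$-terms of $G(x^\circ,w)$ are at most $\frac{\mu_y}2\|w\|^2\le\delta/8$. Since $E\le G$ and $\frac{\mu_x}2\|x^\circ\|^2=2\varepsilon$, we get
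$$F(x^\circ,0)\le-2\varepsilon+\delta/8 .$$

To bound $F(x,y)$ from below, replace $G$ by one of its affine pieces $(a,j)$. The envelope (12) lowers this piece by at most $4M^2/L+\frac{\mu_y}2\|z_a\|^2$. Averaging with the even density $\chi$ does not change it. Also $\mu_y\langle z_a,y\rangle+\frac{\mu_y}2\|y\|^2\ge-\frac{\mu_y}2\|z_a\|^2$. Using (5) and $\sigma\le\delta/128$, we obtain
$$F(x,y)\ge\max_j\ell_j(\bar\xi)-\frac\sigma4-\frac\sigma{16}-\frac32\mu_yr^2\ge\max_j\ell_j(\bar\xi)-\frac\delta8 .$$

By (11) and (14), we have $(H+1)\sigma\le\delta/128$ and $T\le\kappa\delta/\varepsilon$. By the choice of $b$, we have $b^{H+1}\ge\rho^2=\kappa\delta^2/\varepsilon^2$. So (6) gives $\max_j\ell_j(\bar\xi)\ge-\varepsilon/128$. Therefore
$$F(x,y)-F(x^\circ,0)\ge2\varepsilon-\frac\delta4-\frac\varepsilon{128}>\varepsilon .\qquad∎$$

We can now prove the main result.

**Theorem 2.** *Let assumptions 1–4 hold, and let the integers $N,H\ge0$ satisfy*
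$$N+1\le\frac{\sqrt\kappa\;\rho^{\,1-\frac4{n(H+1)}}}{2^{17}\,4^H(H+1)^4}.\tag{15}$$
*Then there is a number $m_0$, bounded by a polynomial in $LR^2/\varepsilon$, with the following property. For every $m\ge m_0$ and every outer method with $N$ queries, there are a function $F\in\mathcal F$ with the properties in Proposition 2 and a $\delta$-solver such that*
$$f(x^N)-f^*>\varepsilon$$
*with probability at least $3/4$.*

*Proof.* Take $T=N+1$. Since $b\le2\rho^{2/(H+1)}$, we have $q^{2/n}\le4(H+1)^2\rho^{4/(n(H+1))}$. By (11), the right side of (14) equals
$$\frac{\sqrt\kappa\,\rho}{2^{15}\,4^H(H+1)^2q^{2/n}} .$$
Thus (15) implies (14). Put
$$\gamma=\min\Big\{\frac1{2T},\ \frac\sigma{16MR\sqrt T}\Big\},\qquad m_0=2T+\frac{4T^2}{\gamma^2}.$$
By (14), $T\le\kappa$ and $\sigma\ge\varepsilon/\kappa$. Since $\kappa\le LR^2/\varepsilon$, the number $m_0$ is polynomially bounded, as claimed.

Let $V$ consist of the first $T$ columns of a Haar-distributed orthogonal matrix $U$, independent of the seed. Fix the seed. Consider an auxiliary run of the method in which the gradient in the answer to $x^i$ is replaced by
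$$\mu_xx^i+\sum_{j\le i}\partial_j\Phi\big(V^\top x^i,\tilde y(x^i)\big)\,v_j .\tag{16}$$
Here $\partial_j$ is the derivative in the $j$-th coordinate of the first argument. The other two parts of the answer are determined by $x^i$ and $V^\top x^i$, by (13) and the definition of the solver. So in this run $x^i$ is determined by
$$\mathcal H_i=(U^\top x^l,\ v_l)_{l<i}.$$

Let $W_i=\operatorname{span}\{x^l,v_l:l<i\}$. Let $\omega_i$ be the normalized component of $x^i$ orthogonal to $W_i$, or zero if this component vanishes.

The data $\mathcal H_i$ consist of $2i$ values of $U$ or $U^\top$, each at a vector determined by the earlier values. Conditioning a Haar-distributed isometry on one such value leaves it Haar-distributed between the corresponding orthogonal complements. Apply this $2i$ times. Given $\mathcal H_i$, the vector $U^\top\omega_i$ is then either zero or uniform on the unit sphere of a subspace of dimension at least $m-2i$. Hence $\mathbb E\langle v_j,\omega_i\rangle^2\le1/(m-2T)$. By Markov's inequality and a union bound, with probability at least $3/4$,
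$$|\langle v_j,\omega_i\rangle|\le\gamma\qquad\text{for all }0\le i,j\le N.\tag{17}$$

Suppose that (17) holds. By induction, $W_i=\operatorname{span}\{\omega_l,v_l:l<i\}$. So we can write
$$x^i=\sum_{l\le i}\alpha_l\omega_l+\sum_{l<i}\alpha'_lv_l,$$
with $\alpha_l=0$ whenever $\omega_l=0$. The nonzero $\omega_l$ are orthonormal, and so are the $v_l$. Therefore
$$R^2\ge\|x^i\|^2\ge\|\alpha\|^2+\|\alpha'\|^2-2\gamma T\|\alpha\|\|\alpha'\|\ge(1-\gamma^2T^2)\|\alpha\|^2,$$
which gives $\|\alpha\|\le2R$. For $j\ge i$ it follows that
$$|\langle v_j,x^i\rangle|\le\gamma\sqrt T\,\|\alpha\|\le\sigma/(8M).$$
Thus $t(x^i)\le i$ for all $i\le N$.

By (13) and Proposition 3, each vector (16) then equals the true gradient. By induction, the auxiliary run coincides with the true run. Moreover $t(x^N)\le N<T$, so Proposition 4 gives $f(x^N)-f^*>\varepsilon$.

For every seed this happens with probability at least $3/4$ over $V$. By Fubini's theorem, there is a fixed $V$ for which it happens with probability at least $3/4$ over the seed. ∎

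To compare the two theorems, let $N^*$ be the least $N$ with the following property. For each $m$, some outer method with $N$ queries reaches accuracy $\varepsilon$ with probability at least $1/2$, for every $F\in\mathcal F$ and every $\delta$-solver.

**Corollary 1.** *Under assumptions 1–4,*
$$N^*+1>2^{-17}\,\frac{\kappa\delta}\varepsilon\,\exp\Big(-9\sqrt{\frac{\ln\rho}n}\Big).$$
*If, in addition, $\delta\le\varepsilon/8$ and $\mu_xR^2=O(\varepsilon)$, then $N^*=O(\kappa\delta/\varepsilon)$. In that case $N^*=\sqrt\kappa\,\rho^{1-o(1)}$ as $\rho\to\infty$, uniformly in $n\ge1$, and $N^*+1=\Theta(\kappa\delta/\varepsilon)$ for $n\ge\ln\rho$.*

*Proof.* Let $\lambda=\sqrt{(\ln\rho)/n}$ and take $H=\lfloor\lambda\rfloor$ in Theorem 2. Then
$$\rho^{4/(n(H+1))}\le e^{4\lambda},\qquad4^H(H+1)^4\le64^H\le e^{5\lambda}.$$
Since $\sqrt\kappa\,\rho=\kappa\delta/\varepsilon$, the lower bound follows. The upper bound is Theorem 1 with $\delta'=\delta$, together with $\rho\ge1$. ∎

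**Remark 1.** We compare these bounds with [1], where the estimate for the outer method requires $\rho=O(1)$.

By Corollary 1, any outer method with $O(\sqrt\kappa)$ queries also requires $\rho=O(1)$, even for $n=1$. At the other extreme, $\delta=\varepsilon/8$, it needs $\kappa^{1-o(1)}$ queries, so acceleration is essentially lost. In the range $n>100$ considered in [1], the choice $H=0$ already gives $N^*+1>2^{-17}\sqrt\kappa\,\rho^{0.96}$. Passing to a $(\delta,L,\mu)$-oracle, as proposed at the end of [1], cannot relax the requirement, because our oracle is already of that kind.

The hard functions satisfy the high-order smoothness assumption of [1]. The bound (15) does not involve $\mu_y$. So, by Proposition 2(b), any prescribed $L_{p,y}>0$ is met once $\mu_y$ is small enough. Our solver also satisfies $F(x,\tilde y)-f(x)\le\delta$, so the lower bound applies when inner accuracy is measured in function value.

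**Remark 2.** The same lower bound holds for inexact inner maximization. Take $Q_y=\mathbb R^n$ and put
$$\Psi(x,s)=\min_y\{F(x,y)-\langle s,y\rangle\},\qquad s\in\mathbb R^n .$$
This function is $\mu_x$-strongly convex and $L$-smooth in $x$. In $s$ it is strongly concave with condition number at most 2, and $\max_s\Psi(x,s)=F(x,0)$.

Let the solver return $s=\nabla_yF(x,\tilde y(x))$. The minimum defining $\Psi(x,s)$ is then attained at $\tilde y=\tilde y(x)$, so $\nabla_x\Psi(x,s)=\nabla_xF(x,\tilde y)$. By Proposition 2(a),
$$F(x,0)-\Psi(x,s)\le\mu_y\|\tilde y\|^2\le\delta/4 .$$
The answers for $\Psi$ can be computed from those for $F$, and Proposition 4 bounds $F(x^N,0)-F(x^\circ,0)$ from below. Hence the proof of Theorem 2 applies to $\min_x\max_s\Psi(x,s)$.

**Remark 3.** It is essential that the solver may return any $\delta$-solution. For our hard functions the constant map $\tilde y=0$ is also a $\delta$-solver, and it causes no accumulation. More generally, suppose that the solver is given the previous point $y_k$ and also ensures
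$$\langle\nabla_yF(\hat x_k,y_{k+1}),y_{k+1}-y_k\rangle\le\frac{\mu_y}2\|y_{k+1}-y_k\|^2 .\tag{18}$$
This is a relative error test, similar in spirit to the one in [10]. Theorem 1 then applies with $\delta'=0$ and gives the accelerated rate for all $\delta\le\varepsilon/8$.

For $Q_y=\mathbb R^n$ the test is easy to meet. Let $L_y$ be the Lipschitz constant of $\nabla_yF(x,\cdot)$. If $y_k$ is a $\delta$-solution at $\hat x_k$, keep it. Otherwise its distance $d$ from the inner minimizer exceeds $\sqrt{2\mu_y\delta}/L_y$. Any $\frac{\mu_y^2}{9L_y^2}\delta$-solution then has gradient norm at most $\mu_yd/3$ and lies at distance at least $2d/3$ from $y_k$, so it satisfies (18).

Thus, for $n=1$, $\delta=\varepsilon/8$ and $\mu_xR^2=O(\varepsilon)$, this one inequality reduces the worst-case complexity from $\kappa^{1-o(1)}$ to $O(\sqrt\kappa)$.

## Conclusion

We studied nested schemes for smooth, jointly strongly convex min-min problems of large outer dimension, with an inner solver specified only by its accuracy. In this model a small inner dimension reduces the cost $\kappa\delta/\varepsilon$ of inexactness by at most a factor $\exp(O(1+\sqrt{(\ln\rho)/n}))$. The requirement $\delta=O(\varepsilon/\sqrt\kappa)$ of [1] is therefore necessary for $O(\sqrt\kappa)$ outer queries, even with one well-conditioned inner variable. To relax it in general, one must change the way the two levels interact, for example by the test (18).

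Three questions remain open. First, we do not know whether the factor $\exp(O(\sqrt{\ln\rho}))$ between the bounds for fixed $n$ can be removed. Second, our bound on $L_{p,y}$ grows when $\delta\to0$ with $\mu_y$ fixed, so the limit $\delta\to0$ with both $\mu_y$ and $L_{p,y}$ fixed is not covered. Third, our solver is adversarial, and we make no claim about the errors produced by a particular tensor method.
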